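# Independent factors with priced odd cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

A factor in a digraph is a union of vertex-disjoint directed paths and cycles. It is independent if its tails and its heads are independent in two given matroids. A maximum-weight independent factor can be found efficiently when all odd cycles are allowed. The same holds when all are forbidden, provided that each is symmetric, that is, has a reverse of equal weight. We ask what happens when each odd cycle has its own price.

We show that, in any weighted digraph, the symmetric odd cycles may carry arbitrary prices in $[0,\infty]$, all other cycles being free. The optimal values then form a valuated matroid, and the problem obeys a min-max formula which has an integer minimizer for integer data. If the prices are given by an explicit list and one default value, the problem is solvable in strongly polynomial time. This unifies weighted independent even factors, weighted restricted 2-matchings and simplex matchings.

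**Keywords:** Even factor, Restricted 2-matching, Valuated matroid, Dual integrality, Matroid intersection

**Mathematics Subject Classification:** 90C27, 05C70, 05B35

## 1 Introduction

Weighted matching [8] and weighted matroid intersection [9] both have efficient algorithms and integer dual solutions. Cunningham and Geelen brought them together, first through independent path-matchings [5] and then, in a manuscript of 2001, through independent even factors (see [4]).

Let $(G,c)$ be a weighted digraph with two matroids on its vertices. The *weighted independent even factor problem* (WIEFP) asks for a heaviest independent factor without odd cycles. It is NP-hard in general, but much of matching theory survives if every odd cycle is symmetric. For such digraphs Cunningham and Geelen's reduction to valuated matroid intersection [14] applies. Without matroids, Király and Makai [12] proved dual integrality, and Kobayashi and Takazawa [13] showed that the symmetry is equivalent to an exchange property. Pap's combinatorial algorithm [16] was extended to weights in [19] and to matroids in [11]. Takazawa [20] treated both at once, obtaining a primal-dual algorithm and a dual integrality theorem for the WIEFP.

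All these results forbid every odd cycle. At the other extreme, allowing every odd cycle gives matroid intersection, where no symmetry is needed. We ask whether the theory survives in between, when some odd cycles are forbidden, some are free, and the rest are available at a price.

For undirected graphs without matroids a good deal is known. Cornuéjols and Pulleyblank [3] solved the weighted triangle-free 2-matching problem, and Cornuéjols, Hartvigsen and Pulleyblank [2] treated general unweighted restrictions. Pap [18] gave a totally dual integral system for an arbitrary family of allowed odd cycles. He also gave strongly polynomial algorithms when the allowed cycles are those shorter, or those longer, than a fixed length. The simplex matchings of Anshelevich and Karagiozova [1] amount to finite prices on triangles. For digraphs, Pap [17] combined even factors with the packings of [2], without weights or matroids. The framework of Takazawa [21] contains weighted even factors and triangle-free 2-matchings, but assumes an expansion property of the excluded family and does not include matroid intersection.

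We answer the question for arbitrary weighted digraphs and arbitrary matroids. Our assumption is that prices are nonnegative and that only symmetric odd cycles have a positive price. Under this assumption the optimal values form a valuated matroid (Theorem 3), and the optimum splits into two matroid terms and one undirected term (Theorem 5). Pricing a single cycle of another kind can destroy the exchange property (Proposition 4). We also reduce the problem to an undirected problem with exactly one odd cycle, and solve it in strongly polynomial time when the prices are given by a list and a default value (Theorem 16). We do not attempt to match the running time of [20] on the WIEFP.

Several ingredients are borrowed. Shrinking the first odd cycle met along an augmenting path is due to Pap [16], and the dual update follows [19, 20]. The idea of letting a blossom cover itself comes from [2]. The matroids are added as in Cunningham and Geelen's reduction.

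Section 2 defines the problem. Section 3 states the structural theorems and introduces dual solutions. Section 4 contains the algorithm, from which the theorems are derived.

## 2 Definitions

### 2.1 Basic notations

Let $G=(V,E)$ be a digraph with $n$ vertices and no loops or parallel edges, and let $c\in\mathbf R^E$. For $e=uv$ we write $\partial^+e=u$, $\partial^-e=v$ and $\bar e=vu$, and we use the same symbols for edge sets. For $F\subseteq E$, the set of edges of $F$ with both ends in $U$ is $F[U]$. For a vector $x$, we write $x(F)=\sum_{e\in F}x(e)$.

Paths and cycles are directed and simple, and $\{e,\bar e\}$ is a cycle of length two. A cycle $C$ is *symmetric* if $\bar C\subseteq E$ and $c(C)=c(\bar C)$. We call $(G,c)$ *undirected* if every edge has a reverse of equal weight.

A *factor* is an edge set in which each vertex has at most one leaving and at most one entering edge. A factor $M$ is a *cycle cover* of $U$ if $\partial^+M=\partial^-M=U$. Two matroids $\mathbf M^\pm=(V,\mathcal I^\pm)$ are given by independence oracles, and $M$ is *independent* if $\partial^+M\in\mathcal I^+$ and $\partial^-M\in\mathcal I^-$.

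### 2.2 Problem definition

**Definition 1** (Prices)**.** A *price* assigns $q(C)\in[0,\infty]$ to every cycle $C$. It is *admissible* if $q(C)>0$ implies that $C$ is odd and symmetric and that $q(C)=q(\bar C)$. For a factor $M$, let $q(M)$ be the total price of its cycles. The *value* of $M$ is $f(M)=c(M)-q(M)$.

The requirement $q(C)=q(\bar C)$ loses nothing, since a factor may use the cheaper direction.

**Problem 2.** Given $(G,c)$, an admissible price $q$ and matroids $\mathbf M^\pm$, find an independent factor of maximum value.

An admissible price is *listed* if it is given by a list of $\ell$ symmetric odd cycles with their prices, closed under reversal, and a default price $\lambda\in[0,\infty]$ for all other symmetric odd cycles. Some restriction is needed for an algorithm, since forbidding all non-Hamiltonian odd cycles encodes the Hamilton cycle problem. Listed prices cover the following problems.

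**Weighted independent even factors.** Take the empty list and $\lambda=\infty$. We obtain the WIEFP whenever every odd cycle with vertex set in $\mathcal I^+\cap\mathcal I^-$ is symmetric.

**Short odd cycles.** Fix $k$, and suppose that the odd cycles of length at most $k$ are symmetric. Listing them with price $\infty$ and taking $\lambda=0$ excludes exactly these cycles. For undirected $(G,c)$ and free matroids, this choice and the complementary one give the two problems solved in [18].

**Simplex matching.** The vertices of a graph are to be partitioned into edges and prescribed triangles at minimum cost $d$, where $2d(uvw)\ge d(uv)+d(vw)+d(wu)$. Give both directions of each edge the weight $-d$, price each prescribed triangle at the slack of this inequality, and take $\lambda=\infty$. Adding a large constant to all weights forces a cycle cover if a partition exists.

## 3 Preliminaries for the algorithm

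### 3.1 Exchange property and min-max formula

For $I,J\subseteq V$ with $|I|=|J|$, define
$$\omega(I,J)=\max\{f(M)\mid M\text{ is a factor},\ \partial^+M=I,\ \partial^-M=J\},$$
where $\max\emptyset=-\infty$. Take two copies $V^+,V^-$ of $V$, and identify $(I,J)$ with the $n$-element set $I^+\cup(V\setminus J)^-$.

A function $\omega\not\equiv-\infty$ on the $n$-element subsets of a finite set is a *valuated matroid* [7] if, for all $B,B'$ and $x\in B\setminus B'$, some $y\in B'\setminus B$ satisfies
$$\omega(B)+\omega(B')\le\omega(B-x+y)+\omega(B'+x-y).$$

**Theorem 3.** *For every weighted digraph and every admissible price, $\omega$ is a valuated matroid.*

Negative prices must be excluded, as they encode partition into triangles. The next proposition explains the restriction to symmetric odd cycles. Its hypothesis says that $C$ has no equally good substitute other than its reverse.

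**Proposition 4.** *Let $C$ be a cycle on the vertex set $U$. Suppose that $C$ is a maximum-weight cycle cover of $U$, and that the only other one, if any, is $\bar C$. Let $q$ be positive on $C$ and zero elsewhere. If $C$ is not a symmetric odd cycle, then $\omega$ is not a valuated matroid.*

*Proof.* If $C$ were symmetric of even length at least four, then $C\cup\bar C$ would split into two covers by 2-cycles, both of maximum weight. Hence $C$ is the unique maximum-weight cover.

By strict complementarity for the assignment problem, there are $\pi^\pm\in\mathbf R^V$ such that $c(uv)-\pi^+(u)-\pi^-(v)$ is zero on $C$ and negative elsewhere. Passing to these weights changes $\omega$ by an affine function. The factors of maximum value are now the proper subsets of $C$.

Take distinct edges $u_1v_1,u_2v_2\in C$, and put $B=(U-u_1,U-v_1)$, $B'=(U-u_2,U-v_2)$ and $x=u_2^+$. If $y=u_1^+$, then $B-x+y=(U-u_2,U-v_1)$. If $y=v_2^-$, then $B'+x-y=(U,U)$. Neither is a maximizer, so the exchange fails. $\square$

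For $y\in\mathbf R_+^V$, let $\hat\rho^\pm(y)=\max\{y(I)\mid I\in\mathcal I^\pm\}$. Call $b\in\mathbf R_+^E$ *symmetric* if $b(e)>0$ implies $\bar e\in E$ and $b(\bar e)=b(e)$. Let $\nu(b)$ be the maximum of $b(M)-q(M)$ over all factors $M$. For symmetric $b$, this is a 2-matching problem with priced odd cycles in an undirected graph.

**Theorem 5.** *For an admissible price, the optimal value of Problem 2 equals the minimum of*
$$\hat\rho^+(y^+)+\hat\rho^-(y^-)+\nu(b)$$
*over $y^+,y^-\in\mathbf R_+^V$ and symmetric $b\in\mathbf R_+^E$ with $y^+(u)+y^-(v)+b(uv)\ge c(uv)$ for all $uv\in E$. If $c$ and the finite prices are integer, the minimum is attained by integer vectors.*

If all odd cycles are symmetric and forbidden, then $\nu(b)$ is twice the maximum weight of a matching. Substituting the Cunningham–Marsh formula [6] for it gives the dual integrality of [20].

### 3.2 Valuated matroids

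We use two known results.

**Proposition 6.** *Let $\omega\not\equiv-\infty$ be defined on the $n$-element subsets of a finite set. Suppose that, whenever $\omega-\pi$ has exactly two maximizers for a linear function $\pi$, they differ by one exchange. Then $\omega$ is a valuated matroid.*

Indeed, every edge of the convex hull of the maximizers of $\omega-\pi$ is such a pair for a perturbed $\pi$. By [10], each family of maximizers is therefore the base family of a matroid. This property characterizes valuated matroids [15, Theorem 6.30].

**Theorem 7** (Murota [14]; see also [15, Theorem 8.17])**.** *Let $\omega_1,\omega_2$ be valuated matroids given by evaluation oracles, together with a set on which both are finite. A maximizer $B$ of $\omega_1+\omega_2$ can be found in strongly polynomial time. There is a linear function $\pi$ such that $B$ maximizes both $\omega_1-\pi$ and $\omega_2+\pi$, and $\pi$ can be chosen integer if $\omega_1,\omega_2$ are integer-valued.*

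### 3.3 Dual solutions

From now on $q$ is admissible. Let $p^\pm\in\mathbf R^V$, let $\mathcal L$ be a laminar family of vertex sets, and let $z\in\mathbf R^{\mathcal L}$. Put
$$c'(uv)=p^+(u)+p^-(v)+\sum_{W\in\mathcal L:\ u,v\in W}z(W)-c(uv).$$
An edge $e$ is *tight* if $c'(e)=0$, and *balanced* if $\bar e\in E$ and $c'(e)=c'(\bar e)$. For a cycle $C$ with $\bar C\subseteq E$,
$$c'(C)-c'(\bar C)=c(\bar C)-c(C).\tag{1}$$

For $U\subseteq V$ and a factor $M\subseteq E[U]$, define
$$\Phi_U(M)=c'(M)+q(M)+\sum_{W\in\mathcal L:\ W\subseteq U}z(W)\bigl(|W|-1-|M[W]|\bigr).$$
With $\Phi=\Phi_V$ and $Z=\sum_{W\in\mathcal L}(|W|-1)z(W)$, we have
$$\Phi(M)=p^+(\partial^+M)+p^-(\partial^-M)+Z-f(M).\tag{2}$$
Likewise, for $U\in\mathcal L$, the number $\Phi_U(M)$ equals $-f(M)$ plus a term depending only on $\partial^+M$ and $\partial^-M$. Let $\sigma(U)$ be the minimum of $\Phi_U$ over the cycle covers of $U$.

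The *children* of $U\in\mathcal L$ are the maximal members properly contained in $U$ and the remaining single vertices of $U$. We call $(p^+,p^-,\mathcal L,z)$ a *dual solution* if the following hold.

- **(D1)** $c'\ge0$ and $z\ge0$.
- **(D2)** Each $U\in\mathcal L$ has an odd number $k\ge3$ of children. They are joined cyclically by edges $e_1,\dots,e_k$ such that all $e_i$ and $\bar e_i$ are tight edges. These $2k$ edges are the *frame* of $U$.
- **(D3)** $\sigma(U)\ge0$ for each $U\in\mathcal L$.

The prices enter only through (D3), which limits the growth of $z(U)$.

**Proposition 8.** *For a dual solution, $\Phi_U(M)\ge0$ for every $U\subseteq V$ and every factor $M\subseteq E[U]$.*

*Proof.* Let $\mathcal C$ consist of the maximal members $W\subseteq U$ with $|M[W]|=|W|$. For these, $M[W]$ is a union of cycles of $M$. Let $M_0$ be the rest of $M$. Then
$$\Phi_U(M)=\sum_{W\in\mathcal C}\Phi_W(M[W])+c'(M_0)+q(M_0)+\sum_W z(W)\bigl(|W|-1-|M[W]|\bigr),\tag{3}$$
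where the last sum runs over the members $W\subseteq U$ contained in no member of $\mathcal C$. Every term is nonnegative. $\square$

**Proposition 9.** *For $U\in\mathcal L$ and $u,v\in U$, there is a factor $K(U,u,v)$ of frame edges with the following properties.*

1. *It consists of an even path from $v$ to $u$, empty if $u=v$, and even cycles covering the rest of $U$.*
2. *It has $|W|-1$ edges in each member $W\subseteq U$. Hence $\Phi_U$ vanishes on it, and it attains $\omega(U-u,U-v)$.*
3. *If $uv$ is an unbalanced edge, then $K(U,u,v)+uv$ is a cycle cover of $U$ of price zero.*

*Proof.* Regard the frames as undirected. They contain a perfect matching $Q_u$ of $U-u$ with $(|W|-1)/2$ edges in each member $W\subseteq U$. To find it, match the children not containing $u$ along the frame of $U$, and recurse. Superimposing $Q_u$ and $Q_v$ and orienting the components gives $K(U,u,v)$.

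The optimality in 2 follows from Proposition 8. In 3, the only odd cycle has exactly one unbalanced edge, so it is not symmetric by (1). $\square$

## 4 Algorithm description

We first maximize $f$ without matroids. Vertices are *activated* one at a time, and only active vertices may have a leaving edge. The way the optimum changes at each activation will give Theorem 3.

Let $A\subseteq V$ be the active set. Form a digraph $H$ from $G$ as follows. Delete the edges leaving $V\setminus A$. Add a set $S=\{s_v\mid v\in V\}$ of sources with edges $s_vv$. For each $x\in A\cup S$, add a private *sink* $t_x$ and an edge $xt_x$. The new edges have weight zero.

A factor $K$ of $H$ is *full* if $\partial^+K=A\cup S$ and $\partial^-K\supseteq V$. Full factors correspond bijectively, with equal values, to the factors $M$ of $G$ with $\partial^+M\subseteq A$. We keep a dual solution for $H$ with $p^-=0$ on the sinks. By (2), every full factor satisfies
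$$\Phi(K)=D-f(K),\qquad\text{where }D=p^+(A\cup S)+p^-(V)+Z.\tag{4}$$

The maximal members of $\mathcal L$ are *pseudo-vertices*. Together with the vertices of $H$ outside them, they are the *nodes* of an auxiliary digraph $H^*$. Its edges are the tight edges between distinct nodes, possibly parallel, and a loop at each pseudo-vertex $U$ with $\sigma(U)=0$. A cycle of $H^*$ is *shrinkable* if its length is odd and at least three, and the reverse of each of its edges is a tight edge of $H$.

We also keep a factor $N$ of $H^*$, loops allowed, which satisfies the following invariant.

> **(N)** $N$ has no shrinkable cycle. It enters every node in $V$. It leaves every node in $A\cup S$, except for one node, the *root*, while a phase is in progress.

**Algorithm PF**

**Input.** A weighted digraph $(G,c)$ with an admissible price.

**Output.** A factor of maximum value and a dual solution.

**Step 1.** Set $A=\emptyset$, $N=\{s_vv\mid v\in V\}$, $p^\pm=0$ and $\mathcal L=\emptyset$.

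**Step 2.** If $A=V$, return the factor of $G$ given by a lift of $N$ (Section 4.1). Otherwise begin a phase. Add any $r\in V\setminus A$ to $A$, make $r$ the root, and let $p^+(r)$ be the largest of $0$ and the weights of the edges leaving $r$. Call the present members of $\mathcal L$ *old*.

**Step 3.** Compute the sets $X,Y$ of Section 4.1. If $Y$ contains a sink, go to Step 4. Otherwise, if an old pseudo-vertex $U\in Y\setminus X$ has $z(U)=0$, go to Step 5. Otherwise go to Step 6.

**Step 4.** Either apply Augment and go to Step 2, or apply Shrink and go to Step 3, as specified in Section 4.2.

**Step 5.** Apply Expand to $U$ and go to Step 3.

**Step 6.** Apply Dual_Update and go to Step 3.

Whenever a set $U$ joins $\mathcal L$, we compute $\omega(U,U)$ and, if it is finite, a cover attaining it. This determines $\sigma(U)$ at all later times. Section 4.5 explains the computation.

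### 4.1 Steps 2–3: lifts and alternating paths

A *lift* of $N$ is the following factor of $H$. Replace each loop, say at $U$, by a cycle cover of $U$ on which $\Phi_U$ vanishes. In every other pseudo-vertex $U$ insert $K(U,u,v)$, where $N$ enters $U$ at $v$ and leaves it at $u$. If $U$ is the root, choose $u\in U$ arbitrarily.

**Proposition 10.** *Every lift $K$ satisfies $\Phi(K)=0$.*

*Proof.* We have $\Phi_U(K[U])=0$ for each pseudo-vertex $U$, and the other edges of $K$ are tight. It remains to show that a cycle $C$ of $K$ visiting several nodes has price zero. Such a cycle is tight and has the parity of its image in $N$. If it were odd and symmetric, then $\bar C$ would be tight by (1), and the image would be shrinkable. $\square$

An *alternating path* is a sequence $e_1,m_1,e_2,m_2,\dots$ of edges of $H^*$ with $e_i\notin N$ and $m_i\in N$. The edge $e_1$ leaves the root, $m_i$ enters the same node as $e_i$, and $e_{i+1}$ leaves the same node as $m_i$. Let $X$ consist of the root and the tails of the edges on alternating paths, and let $Y$ consist of their heads.

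Every edge of $H^*$ with tail in $X$ has its head in $Y$. An edge of $N$ has its tail in $X$ if and only if it has its head in $Y$. A sink has only one entering edge, so a sink in $Y$ is not entered by $N$. If $Y$ contains no sink, then $|X|=|Y|+1$.

### 4.2 Steps 4–5: Augment, Shrink and Expand

Take a shortest alternating path $e_1,m_1,\dots,e_k$ ending at a sink. For $0\le i<k$, put
$$N_i=(N\setminus\{m_1,\dots,m_i\})\cup\{e_1,\dots,e_i\}.$$
If no $N_i$ has a shrinkable cycle, **Augment** sets $N:=N_{k-1}+e_k$. This ends the phase with (N) satisfied.

Otherwise let $N_i$ be the first with a shrinkable cycle $C$, so that $e_i\in C$. **Shrink** adds the union $U$ of the nodes of $C$ to $\mathcal L$, with $z(U)=0$ and frame $C\cup\bar C$, and sets $N:=N_{i-1}\setminus C$.

Condition (D3) for $U$ follows from Proposition 8, applied before $U$ is added. The tail of $m_i$ has no leaving edge in $N_i$, so it is not on $C$. Thus $m_i$ is the only edge of the new $N$ incident to $U$, and (N) holds with $U$ as the root.

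In Step 5 we have $U\in Y\setminus X$, so $N$ enters and leaves $U$ by edges other than a loop. **Expand** removes $U$ from $\mathcal L$. It adds to $N$ the even path along the frame from the entered child to the child that is left, and 2-cycles of the frame on the other children. A cycle through $U$ keeps its parity and its former edges, so (N) is preserved.

### 4.3 Step 6: Dual_Update

Decrease $p^+$ by $\epsilon$ on the vertices of the nodes in $X$, and increase $p^-$ by $\epsilon$ on those of the nodes in $Y$. For a pseudo-vertex $U$, increase $z(U)$ by $\epsilon$ if $U\in X\setminus Y$, and decrease it by $\epsilon$ if $U\in Y\setminus X$. Here $\epsilon=\min\{\epsilon_1,\epsilon_2,\epsilon_3\}$, where
$$
\begin{aligned}
\epsilon_1&=\min\{c'(e)\mid e\text{ goes from a node in }X\text{ to another node, not in }Y\},\\
\epsilon_2&=\min\{\sigma(U)\mid U\in X\setminus Y\text{ is a pseudo-vertex}\},\\
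\epsilon_3&=\min\{z(U)\mid U\in Y\setminus X\text{ is a pseudo-vertex}\}.
\end{aligned}
$$
An edge from the root to a sink shows that $\epsilon_1<\infty$.

Inside a node $c'$ does not change. For a pseudo-vertex, $\sigma$ changes by the negative of the change in $z$, and for other members it is constant. Hence (D1)–(D3) are preserved, and $p^-$ stays zero on the sinks. The edges of $N$ and of the alternating paths remain in $H^*$.

Suppose that all edges of a cycle of $N$ have reverses. The sum of $c'$ over these reverses changes by the same amount as the sum over the cycle, namely zero. So the cycle does not become shrinkable, and (N) is preserved. Finally, $D$ decreases by $\epsilon(|X|-|Y|)=\epsilon$.

Step 5 expands only old pseudo-vertices. We show that this suffices.

**Proposition 11.** *In Dual_Update, $\epsilon>0$.*

*Proof.* The definition of $Y$ gives $\epsilon_1,\epsilon_2>0$. Suppose that the family $\mathcal N$ of pseudo-vertices in $Y\setminus X$ with $z=0$ is nonempty. Its members were all created in this phase. Let $U$ be the one created last, and let $K$ be a lift taken just after its creation, when $U$ was the root. For some $u\in U$,
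$$\Phi(K)=D-p^+(u)-f(K).$$
This number was zero at that time. Shrink and Expand do not change it, and Dual_Update does not increase it. By Proposition 8 it is still zero.

Members created in this phase have not been expanded, so each $W\in\mathcal N$ has been a node since its creation. Therefore $|K[W]|\in\{|W|-1,|W|\}$.

Now apply the update formulas with a small positive $\epsilon$. The inequalities $c'\ge0$ and (D3) remain true, and $z$ becomes negative only on $\mathcal N$. In (3), each $W\in\mathcal N$ either belongs to $\mathcal C$ or contributes zero. Hence $\Phi(K)\ge0$. But $U\notin X$, so $p^+(u)$ is unchanged and $\Phi(K)=-\epsilon$, a contradiction. $\square$

### 4.4 Complexity analysis

**Proposition 12.** *Algorithm PF takes $O(n^5)$ time, apart from $O(n^2)$ computations of $\omega(U,U)$. Moreover, the following hold.*

1. *After each phase, a lift gives a factor $M$ of $G$ of maximum value subject to $\partial^+M\subseteq A$.*
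2. *The phase activating $r$ changes $(I,J)=(\partial^+M,\partial^-M)$ into $(I+r-u,J)$ with $u\in I+r$, or into $(I+r,J+v)$ with $v\notin J$.*
3. *At termination, $p^\pm\ge0$ and $f(M)=p^+(V)+p^-(V)+Z$. The dual solution is integer if $c$ and the finite prices are.*

*Proof.* By (D2), $|\mathcal L|\le n/2$. Since only old members are removed, a phase applies Shrink and Expand at most $n/2$ times each. After Dual_Update, either $Y$ grows, or $X$ and $Y$ are unchanged and a pseudo-vertex in $Y\setminus X$ has $z=0$. In the latter case Proposition 11 shows that Expand follows. A phase thus has $O(n^2)$ steps, each taking $O(n^2)$ time.

Statement 1 follows from (4) and Propositions 8 and 10. During a phase, the set of sinks entered by $N$ gains exactly one element, $t_u$ or $t_{s_v}$. This gives 2.

The edges to the sinks keep $p^+\ge0$. Since $p^+$ never increases on $S$, it stays zero there, and $p^-$ never decreases. Now 3 follows from (4), and $\epsilon$ is integer for integer data. $\square$

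### 4.5 Covering a pseudo-vertex

Call a nonempty set $U$ *critical* if, for every $v\in U$, a cycle cover without odd cycles attains $\omega(U-v,U-v)$. Every member of $\mathcal L$ is critical by Proposition 9.

The next proposition has an unweighted forerunner in [2]. For prices in $\{0,\infty\}$ it lies in the setting of [18], and we claim no novelty for that case.

**Proposition 13.** *Let $(G,c)$ be undirected, let $V$ be critical, and let $\omega(V,V)$ be finite. Then some optimal cycle cover of $V$ has exactly one odd cycle.*

*Proof.* We use induction on $|V|$, which is odd. Add a small positive constant to the price of every odd cycle. Then $V$ stays critical, and the optimal covers become those formerly optimal ones with the least number $k$ of odd cycles. Suppose $k\ge3$, and fix such a cover $M$. An even cycle can be replaced by 2-cycles without loss, so we assume that all even cycles of $M$ have length two.

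For $\theta\ge0$, obtain $c_\theta$ by subtracting $\theta$ from the weight of each edge outside $M\cup\bar M$. The cover $M$ stays optimal. Every optimal cover for $c_\theta$ is optimal for $c$, and so has $k$ odd cycles.

The set of $\theta$ for which $V$ is critical is closed and contains $0$. It is also bounded. Indeed, if $v$ lies on an odd cycle of $M$, then $V-v$ has a cover of finite value within $M\cup\bar M$, but every cover of $V-v$ without odd cycles uses another edge. Let $\tau$ be the maximum of this set.

For each $\theta$ there is a dual solution for $c_\theta$ with $\Phi(M)=0$. To obtain it, run Algorithm PF with a large constant added to all weights of $G$, restrict the result to $G$, and subtract the constant from $p^+$. If $\theta>\tau$, then $V\notin\mathcal L$.

Once $\mathcal L$ and the frames are fixed, (D1)–(D3) and $\Phi(M)=0$ define a polyhedron in the variables $(\theta,p^+,p^-,z)$. Its projection to the $\theta$-axis is closed, and there are finitely many such polyhedra. Hence a dual solution with $\Phi(M)=0$ and $V\notin\mathcal L$ exists for $\theta=\tau$ as well. Fix it, and repeatedly delete maximal members with $z=0$.

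All terms of (3) vanish for $M$. Thus every odd cycle of $M$ lies in a pseudo-vertex, and each pseudo-vertex $U$ has $|M[U]|\in\{|U|-1,|U|\}$. Call $U$ *closed* in the second case. The edges of $M$ between nodes form tight 2-cycles, and these give a matching that covers exactly the nodes which are not closed.

Conversely, take any matching of nodes by tight 2-cycles that covers all nodes which are not closed. Insert the appropriate $K(U,u,u)$ in each covered pseudo-vertex, and keep $M[U]$ in each uncovered one. The result has $\Phi=0$, so it is an optimal cover.

Applied to the matching given by $M$, this shows that all $k$ odd cycles lie in closed nodes. A closed node is a critical proper subset of $V$, so by induction and the minimality of $k$ it contains exactly one of them. There are therefore $k$ closed nodes.

Choose a closed node $U_1$ and $v\in U_1$. Replacing $M[U_1]$ by $K(U_1,v,v)$ gives a cover of $V-v$ with $\Phi=0$. Since $V$ is critical for $c_\tau$, some cover of $V-v$ by 2-cycles also has $\Phi=0$. By (3), it gives a matching by tight 2-cycles covering every node except $U_1$.

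The symmetric difference of the two matchings contains a path joining two closed nodes. Augmenting the first matching along this path yields an optimal cover with $k-2$ odd cycles, a contradiction. $\square$

We return to an arbitrary digraph. For $U\in\mathcal L$, let $G_U$ consist of $U$ and the balanced edges in $E[U]$. By (1), all cycles of $G_U$ are symmetric. Their weights are therefore unchanged if $c(e)$ is replaced by $(c(e)+c(\bar e))/2$, and we regard $G_U$ as undirected.

**Proposition 14.** *If $U\in\mathcal L$ and $\omega(U,U)$ is finite, it is attained by $K(U,u,v)+uv$ for an unbalanced edge $uv\in E[U]$, or by a cycle cover of $G_U$ with exactly one odd cycle.*

*Proof.* Let $M$ be an optimal cover. If it contains an unbalanced edge $uv$, then Proposition 9 gives
$$f(M)\le f(M-uv)+c(uv)\le f(K(U,u,v))+c(uv)=f(K(U,u,v)+uv).$$
Otherwise $M$ lies in $G_U$. So does every $K(U,v,v)$. Hence $U$ is critical in $G_U$, and Proposition 13 applies. $\square$

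We call the search for a best cycle cover of $G_U$ with exactly one odd cycle, together with its value, the *single-cycle problem*.

**Proposition 15.** *For a listed price, the single-cycle problem reduces to $O(n^3(\ell+1))$ weighted perfect matching problems.*

*Proof.* Let $\mathcal P$ consist of the paths and odd cycles of $G_U$ obtained by appending one edge to a possibly empty subpath of a listed cycle. For each $P\in\mathcal P$ we find a maximum-weight cover whose only odd cycle contains $P$.

If $P$ is a cycle, double a maximum-weight perfect matching of the remaining vertices. Suppose that $P$ is a path with ends $u,v$, and let $U_0$ be the set of vertices of $U$ not on $P$. Colour the edges of the cover outside $P$ alternately. This gives perfect matchings of $U_0+u$ and $U_0+v$ if $|P|$ is odd, and of $U_0$ and $U_0+u+v$ if $|P|$ is even. Conversely, any two such matchings can be superimposed and oriented to complete $P$. So we optimize them separately.

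We claim that one of these candidates is optimal. Let $C$ be the odd cycle of an optimal solution. If $C$ is listed, then $C\in\mathcal P$. Otherwise, follow $C$ from any vertex, and let $P$ be the shortest nonempty initial segment lying on no listed cycle. Then $P\in\mathcal P$, and every odd cycle of $G_U$ containing $P$ has price $\lambda$. The candidate for $P$ is therefore optimal. $\square$

### 4.6 Proof for Theorem 3

Subtracting a linear function from $\omega$ amounts, up to a constant, to using the weights
$$c_\pi(uv)=c(uv)-\pi^+(u)-\pi^-(v).$$
These have the same symmetric cycles as $c$, so $q$ remains admissible. Suppose that there are exactly two maximizers, $(I,J)$ and $(I',J')$.

First let $I\ne I'$, say $r\in I'\setminus I$. Increase the weights of the edges leaving $r$ by a small constant, which again preserves the symmetric cycles. Then $(I',J')$ is the unique maximizer, and $(I,J)$ is the unique maximizer among the pairs whose first set avoids $r$. Run Algorithm PF, activating $r$ last. By Proposition 12, the last phase changes $(I,J)$ into $(I',J')$, and this change is a single exchange.

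If $I=I'$, then $J\ne J'$, and the same argument applies after reversing every edge of $G$. Proposition 6 completes the proof. $\square$

### 4.7 Matroid constraints and proof for Theorem 5

Let $\omega_0(I,J)=0$ if $I\in\mathcal I^+$ and $J\in\mathcal I^-$, and let $\omega_0(I,J)=-\infty$ otherwise. The sets on which $\omega_0$ vanishes form the base family of a matroid. Indeed, they are the $n$-element members of a generalized matroid, the direct sum of $\mathcal I^+$ and the spanning sets of the dual of $\mathbf M^-$. Problem 2 asks for a maximizer of $\omega+\omega_0$, and both functions are finite at $(\emptyset,\emptyset)$.

To evaluate $\omega(I,J)$, keep only the edges from $I$ to $J$, add a large constant to their weights, and run Algorithm PF. The constant may be kept symbolic. A surviving cycle lies in $I\cap J$ and keeps its reverse if it had one, so the price remains admissible. If the output has $|I|$ edges, it attains $\omega(I,J)$. Otherwise $\omega(I,J)=-\infty$.

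Theorems 3 and 7 and Propositions 12, 14 and 15 now give the following.

**Theorem 16.** *Problem 2 reduces in strongly polynomial time to single-cycle problems and independence tests. For a listed price with $\ell$ cycles, it is solvable with a number of arithmetic operations and independence tests polynomial in $n$ and $\ell$.*

It remains to prove Theorem 5. For feasible $(y^+,y^-,b)$ and an independent factor $M$,
$$f(M)\le y^+(\partial^+M)+y^-(\partial^-M)+b(M)-q(M),$$
so the maximum is at most the minimum.

Let $M$ be an optimal factor given by Theorem 7, with $I=\partial^+M$, $J=\partial^-M$ and $k=|M|$. There are $\pi^\pm$ such that $M$ has maximum value under $c_\pi$, and $(I,J)$ maximizes $\pi^+(I)+\pi^-(J)$ among independent pairs of equal size.

Let $h^\pm(j)$ be the maximum $\pi^\pm$-weight of a $j$-element set in $\mathcal I^\pm$. These sequences are concave, and $k$ maximizes their sum. Hence there is a number $\delta$, integer for integer data, such that $k$ maximizes both $h^+(j)-\delta j$ and $h^-(j)+\delta j$. Subtract $\delta$ from $\pi^+$ and add it to $\pi^-$. This leaves $c_\pi$ unchanged, and now $I$ and $J$ maximize $\pi^+$ and $\pi^-$ over $\mathcal I^+$ and $\mathcal I^-$, respectively.

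Run Algorithm PF with the weights $c_\pi$, restrict its dual solution to $G$, and put
$$y^\pm=\max\{\pi^\pm+p^\pm,0\},\qquad b(uv)=\max\{c_\pi(uv)-p^+(u)-p^-(v),0\}.$$
These vectors satisfy the edge inequalities of Theorem 5, and they are integer for integer data.

We check that $b$ is symmetric. If $b(uv)>0$, then $uv$ lies in a maximal member $U$ of $\mathcal L$ by (D1). If $uv$ were unbalanced, Proposition 9 would give $\Phi_U(K(U,u,v)+uv)=-b(uv)<0$, contrary to (D3). So $uv$ is balanced, and $b(vu)=b(uv)$.

In computing $\nu(b)$ it suffices to consider factors $K$ on whose edges $b$ is positive. For these, (2) gives $b(K)-q(K)=Z-\Phi(K)$, so $\nu(b)\le Z$. Since $p^\pm\ge0$, we also have $\hat\rho^+(y^+)\le\pi^+(I)+p^+(V)$ and $\hat\rho^-(y^-)\le\pi^-(J)+p^-(V)$. Adding the three bounds and using Proposition 12, we obtain
$$\hat\rho^+(y^+)+\hat\rho^-(y^-)+\nu(b)\le\pi^+(I)+\pi^-(J)+c_\pi(M)-q(M)=f(M).$$
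This proves Theorem 5. $\square$
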